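\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\tV}{\widetilde{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sg}{\mathrm{sg}}

\begin{document}
\title{\textbf{The exact rate of stochastic homogenization for some control problems with inertia}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study control-affine systems with a quadratic control cost in a bounded Lipschitz random potential $W(q/\ep)$, which is stationary and has finite range of dependence. The control reaches the position $q$ only through its $k$-th derivative, with $k\ge2$. We consider initial data from which it is never optimal to stop; for a car driven at unit speed this is no restriction. We prove that the homogenization error, divided by $\ep^{2(k-1)/(4k-1)}$, converges almost surely to a deterministic limit. The limit is given by a white noise variational problem and is nonzero under an explicit nondegeneracy condition. When the acceleration is controlled, the exact rate is then $\ep^{2/7}$.
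\end{abstract}

\tableofcontents

\section{Introduction}

We ask how much a vehicle with inertia can save by steering through a fine random environment. Let $x\in\R^n$ be the state, and call its first $d$ coordinates $q(x)\in\R^d$ the \emph{position}. Fix $T>0$. A control $u\in\mathcal U:=L^2([0,T];\R^m)$ determines a trajectory through the \emph{state dynamics}
\begin{equation}\label{dyn}
\dot x(s)=f(x(s),u(s)):=b(x(s))+\sigma(x(s))u(s),\qquad x(t)=x .
\end{equation}
Given a stationary random field $W\colon\R^d\times\Omega\to\R$ of mean zero, we consider the cost functional
\begin{equation}\label{cost}
J_\ep(t,x,u,\omega):=\int_t^T\Big[\frac12|u(s)|^2+g(s,x(s))+W\Big(\frac{q(x(s))}{\ep},\omega\Big)\Big]ds+\psi(x(T))
\end{equation}
and the \emph{value function} $V_\ep:=\inf_{u}J_\ep$. Deleting $W$ from \eqref{cost} gives the averaged cost $\tJ$ and its value function $\tV$. The Hamilton--Jacobi equation associated with $V_\ep$ is
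\begin{equation}\label{HJ}
-\partial_tV_\ep-b\cdot\nabla V_\ep+\frac12|\sigma^{\top}\nabla V_\ep|^2=g+W\Big(\frac{q(x)}{\ep},\omega\Big),\qquad V_\ep(T,\cdot)=\psi .
\end{equation}

Van-Brunt \cite{VB} homogenizes problems with general state dynamics by \emph{freezing} the state in $f$ and optimizing over the microscopic paths of the frozen system. He assumes that the control can vary the velocity in every direction. Suppose instead that the control is a force, so that it enters $\ddot q$ but not $\dot q$. The frozen system then moves the position along a straight line, whatever the control, and the scheme predicts the plain average $\tV$. The true system can still swerve. What is the value of the steering that freezing throws away?

Under the assumptions of Section \ref{sec:main}, the answer is
\[
V_\ep(t,x,\omega)=\tV(t,x)-K(t,x)\,\ep^{2/7}+o(\ep^{2/7})\quad\text{almost surely},
\]
where $K$ is deterministic and depends on $W$ only through its covariance. If the control first appears in the $k$-th derivative of the position, the exponent is $2(k-1)/(4k-1)$.

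\subsection{Background and earlier results}

For convex coercive Hamiltonians, stochastic homogenization is due to Souganidis \cite{S} and to Rezakhanlou and Tarver \cite{RT}. Armstrong, Cardaliaguet and Souganidis \cite{ACS} obtained algebraic error bounds under finite range of dependence. In dimension two and higher, the sharp exponent in that setting is tied to the fluctuation exponent of first passage percolation.

Equation \eqref{HJ} is not coercive. Among noncoercive results, Dirr, Dragoni, Mannucci and Marchi \cite{DDMM} prove qualitative homogenization in Carnot groups, with a scaling adapted to the group. Davini, Saona and Ziliotto \cite{DSZ} treat differential games in finite range media whose dynamics are independent of the state and always advance in a fixed direction. They prove homogenization, and concentration of the value on the scale $\ep^{1/2}$. We also use forward motion to produce independence, although only locally in time. These works do not cover \eqref{dyn}--\eqref{cost}, and they do not identify a leading term of the error. We know of no earlier determination of the exponent, or of the constant, for problems with inertia.

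The balance behind the exponent is that of Larkin's theory of pinning \cite{L}. Lines with bending energy in a random potential are studied by physical methods in \cite{BK}. The closest earlier idea is due to Mayo and Kerstein \cite{MK}, who explain the $4/3$ law for fronts in weakly random media by a reduction to the Burgers equation with white noise forcing. Here the medium is not weak, and the small parameter comes from the state dynamics. Rigorous results on optimizing over regular curves in a random environment include \cite{ADHT,BT}, for random points, and \cite{OPW}, for a Brownian potential. Our upper bound uses the skeleton counting familiar from first passage percolation \cite{Ke}.

\subsection{Outline of the proof}

During a time $\tau\gg\ep$ the vehicle crosses about $\tau/\ep$ independent cells. The average of $W$ along its path is therefore of order $(\ep/\tau)^{1/2}$. To sample a different average it must move sideways by about $\ep$. This takes an extra control of size $\eta=\ep/\tau^k$, which near an optimal control costs $\eta^2$ per unit time. Equating cost and gain, we define
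\begin{equation}\label{scales}
\tau:=\ep^{\frac3{4k-1}},\qquad \eta:=\ep^{\frac{k-1}{4k-1}},\qquad\text{so that}\qquad \eta\tau^k=\ep,\qquad \eta^2=(\ep/\tau)^{1/2}.
\end{equation}
We cut time into blocks of length $M\tau$, with $M$ large. On one block a central limit theorem replaces $W$ by a Gaussian noise which is white in time. Three points then need attention.
\begin{enumerate}
\item An optimal control sees the whole medium and may plan many blocks ahead. We show that its choices cost an entropy of only $O(\log M)$ per block, which is too little to matter.
\item The system need not be controllable, so we cannot join prescribed pieces of trajectory. We instead choose the control greedily, block by block, in a part of the medium not yet examined.
\item The averaged problem may have many minimizers, and they may be degenerate. We use the fact that $\tJ$ is uniformly convex in rapidly oscillating directions.
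\end{enumerate}

\subsection{Assumptions and main results}\label{sec:main}

\begin{assumption}\label{A1}
The law of $W$ is invariant under translations of $\R^d$, and $\E W(0)=0$. For a deterministic $C_0$, we have $|W|\le C_0$ and $W(\cdot,\omega)$ is $C_0$-Lipschitz.
\end{assumption}

\begin{assumption}\label{A2}
The restrictions of $W$ to any two sets at distance at least $1$ are independent.
\end{assumption}

\begin{assumption}\label{A3}
The functions $b,\sigma,g,\psi$ are smooth, $b$ and $\sigma$ grow at most linearly, and $g$ and $\psi$ are bounded below.
\end{assumption}

Define maps from $\R^n$ to $\R^d$ by $h_0:=q$ and $h_{j+1}:=(\nabla h_j)b$.

\begin{assumption}[Inertia]\label{A4}
For some integer $k\ge2$ we have $(\nabla h_j)\sigma\equiv0$ for $0\le j\le k-2$.
\end{assumption}

Set $v:=h_1$ and $B:=(\nabla h_{k-1})\sigma$. Along every trajectory the position satisfies
\begin{equation}\label{reldeg}
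\dot q=v(x),\qquad q^{(j)}=h_j(x)\quad(j<k),\qquad q^{(k)}=h_k(x)+B(x)u .
\end{equation}

A vehicle at rest does not average the medium, since it can park where $W$ is close to $W_*:=\operatorname{ess\,inf}W(0)\le0$. We therefore introduce
\[
J_-(t,x,u):=\tJ(t,x,u)+W_*\,\big|\{s\in[t,T]:v(x(s))=0\}\big| .
\]
Let $\cO$ be the set of $(t,x)\in[0,T]\times\R^n$ such that every minimizer of $J_-(t,x,\cdot)$ has $v(x(s))\ne0$ for all $s\in[t,T]$. Minimizers exist, and $\cO$ is relatively open (Lemma \ref{loc}). If $v$ has no zeros, then $\cO=[0,T]\times\R^n$.

We now define the constant. For a vector $v\in\R^d\setminus\{0\}$ put
\[
\mathcal C(y):=\E[W(0)W(y)],\qquad \Gamma_v(y):=\int_\R\mathcal C(y+sv)\,ds .
\]
Let $G_v$ be the centered Gaussian process, indexed by continuous paths $\xi\colon[0,M]\to\R^d$, with
\begin{equation}\label{cov}
\E[G_v(\xi)G_v(\xi')]=\int_0^M\Gamma_v(\xi(s)-\xi'(s))\,ds .
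\end{equation}
Throughout, $I^k$ denotes $k$-fold integration from the left endpoint of the interval at hand, and $\|\cdot\|$ is the $L^2$ norm. For a $d\times m$ matrix $B$ let
\begin{equation}\label{kM}
\kappa_M(v,B):=\frac1M\,\E\sup\Big\{G_v(BI^kw)-\frac12\|w\|^2:\ w\in L^2([0,M];\R^m),\ \int_0^Mw=0\Big\}.
\end{equation}

\begin{prop}\label{const}
Under Assumptions \ref{A1} and \ref{A2}, for every $k\ge2$ the limit $\kappa:=\lim_{M\to\infty}\kappa_M$ exists and is finite, nonnegative and continuous on $\{v\ne0\}$. For $a,\mu>0$,
\begin{equation}\label{scaling}
\kappa(av,\mu B)=a^{-\frac{2k}{4k-1}}\mu^{\frac2{4k-1}}\kappa(v,B).
\end{equation}
We have $\kappa(v,B)>0$ if and only if $\Gamma_v(0)>0$ and the range of $B$ is not contained in $\R v$. If $W\not\equiv0$, then $\Gamma_v(0)>0$ for all $v$ outside finitely many lines.
\end{prop}

Let $\cM(t,x)$ be the set of minimizers of $\tJ(t,x,\cdot)$, taken to vanish before time $t$. For trajectories that do not stop, and for $(t,x)\in\cO$, define
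\[
K(t,x,u):=\int_t^T\kappa\big(v(x(s)),B(x(s))\big)ds,\qquad K(t,x):=\max_{u\in\cM(t,x)}K(t,x,u).
\]
Finally, let $\alpha:=2(k-1)/(4k-1)$, so that $\ep^\alpha=\eta^2$.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A4}, almost surely, for every $(t,x)\in\cO$,
\[
\lim_{\ep\to0}\ep^{-\alpha}\big(\tV(t,x)-V_\ep(t,x,\omega)\big)=K(t,x).
\]
\end{theorem}

The next result gives the exact size of the error for \eqref{HJ} in the uniform norm.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A4}, almost surely, for every compact $\cD\subset\cO$,
\[
\lim_{\ep\to0}\ep^{-\alpha}\sup_{\cD}|V_\ep-\tV|=\max_{\cD}K .
\]
If $K|_{\cD}$ is continuous, the convergence in Theorem \ref{T1} is uniform on $\cD$.
\end{theorem}

\begin{theorem}\label{T3}
Under Assumptions \ref{A1}--\ref{A4} the following holds almost surely. Let $(t,x)\in\cO$, and let $u_\ep$ be controls on $[t,T]$ with $J_\ep(t,x,u_\ep)\le V_\ep(t,x)+o(\ep^\alpha)$ and trajectories $x_\ep$. Then the $L^2$ distance from $u_\ep$ to $\{u\in\cM(t,x):K(t,x,u)=K(t,x)\}$ tends to zero, and
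\[
\frac{\tJ(t,x,u_\ep)-\tV(t,x)}{\ep^\alpha}\to\frac{K(t,x)}{4k-1},\qquad
\frac1{\ep^\alpha}\int_t^TW\Big(\frac{q(x_\ep(s))}\ep\Big)ds\to-\frac{4k\,K(t,x)}{4k-1}.
\]
\end{theorem}

The exponents $2/7,\,4/11,\,2/5,\dots$ increase to $1/2$, the exponent of the central limit theorem along a fixed curve. By Theorem \ref{T3}, the medium selects among the optimal controls of the averaged problem. Moreover, when $K>0$, an optimal controller spends on steering the fraction $1/(4k)$ of what it collects from the medium. This fraction is the same for all the systems and media considered.

\begin{remark}
Neither the restriction to $\cO$ nor Assumption \ref{A2} can simply be dropped. Take $\ddot q=u$ and $g=\psi=0$, so that $\tV=0$. A displacement of order $\ep$ can be made in time $\sqrt\ep$ at cost $O(\sqrt\ep)$. Hence $V_\ep\to(T-t)W_*$ for a particle that starts at rest. Likewise, let $W(y)=\cos(y_2+\omega)$ with a uniform phase $\omega$. Then $V_\ep\to-(T-t)$ for a particle that starts parallel to the first axis. We do not determine the rate outside $\cO$, and we do not treat $k=1$.
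\end{remark}

Here are two examples. In both, $W\not\equiv0$ has a rotation invariant covariance, and $\kappa^*$ denotes a positive constant depending only on that covariance. First let $\ddot q=u$ in $\R^d$, $d\ge2$, and $g=\psi=0$. Stopping from an initial velocity $v_0$ costs at least $|v_0|^2/(2T)$. So if $|v_0|^2>2|W_*|T^2$, then almost surely
\[
\min_{q(0)=0,\ \dot q(0)=v_0}\int_0^T\Big[\frac12|\ddot q|^2+W\Big(\frac q\ep\Big)\Big]ds\ \sim\ -\kappa^*\,T\,|v_0|^{-4/7}\ep^{2/7}.
\]
Second, consider the car $\dot q=(\cos\vartheta,\sin\vartheta)$, $\dot\vartheta=u$. It never stops, and $B$ is a unit normal to $v$. For all $g,\psi$ as in Assumption \ref{A3}, almost surely and locally uniformly on $[0,T]\times\R^3$,
\[
V_\ep=\tV-\kappa^*(T-t)\,\ep^{2/7}+o(\ep^{2/7}).
\]

\section{Proof of main results}

\subsection{Approximation scheme}

We write $z=(t,x)$ and denote the solution of \eqref{dyn} by $x_{z,u}$. It is convenient to set $x_{z,u}(s)=x$ for $s\le t$, and to charge $\frac12|u|^2$ on all of $[0,T]$. This does not change the value functions. We use the weak norm
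\[
\|w\|_*:=\sup_{s\le T}\Big|\int_0^sw\Big|\le\sqrt T\,\|w\| .
\]
Constants may always depend on the data in Assumptions \ref{A1}--\ref{A4} and on $T$.

Replacing $\ep$ by the nearest number of the form $j^{-1/2}$, $j\in\mathbb N$, changes $1/\ep$ by $O(\ep)$. It therefore changes $J_\ep$ by $O(\ep)=o(\eta^2)$ on bounded sets, and $\eta$ by a factor $1+o(1)$. So we assume from now on that $\ep\in\{j^{-1/2}\}$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\ep^p)$ for every $p$. Suppose that polynomially many events, in $1/\ep$, hold w.o.p.\ uniformly. By the Borel--Cantelli lemma, almost surely they all hold for small $\ep$.

For $R\ge1$, an \emph{$R$-curve} is a map $c$ from a subinterval of $[0,T]$ to $\R^d$ with
\[
R^{-1}\le|\dot c|\le R,\qquad |\dot c(s)-\dot c(s')|\le R|s-s'|^{1/2}.
\]
On each interval of length at most $(2R^2)^{-2}$ there is a unit vector $e$ such that
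\begin{equation}\label{mono}
e\cdot\dot c\ge1/(2R).
\end{equation}
Since $k\ge2$, the curve $c+\eta I^k\varphi$ is a $2R$-curve for small $\ep$, uniformly over $\varphi$ in a bounded subset of $L^2$. The \emph{gain} of a curve on a set of times $A$ is
\[
\Phi_\ep(c;A):=-\eta^{-2}\int_AW(c(s)/\ep)\,ds .
\]
We omit $A$ when it is the whole domain of $c$. Let $\Phi_\ep(z,u)$ be the gain of $q(x_{z,u})$ on $[t,T]$, so that
\begin{equation}\label{split}
J_\ep=\tJ-\eta^2\Phi_\ep .
\end{equation}
A pair $(z,u)$ is \emph{$R$-regular} if $|z|\le R$, $\|u\|\le R$, and $q(x_{z,u})$ is an $R$-curve on $[t,T]$.

A \emph{block} is an interval $[s_0,s_0+M\tau]$, where $M\ge1$. For a curve $c$ on a block and $\xi\colon[0,M]\to\R^d$, put
\[
G^c_\ep(\xi):=\tau^{-1}\Phi_\ep\Big(c+\ep\,\xi\Big(\frac{\cdot-s_0}\tau\Big)\Big).
\]
For a nonempty bounded set $\cS\subset L^2([0,M];\R^m)\times C^1([0,M];\R^d)$, define
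\[
Z_\cS(G,B):=\sup_{(w,\zeta)\in\cS}\Big\{G(BI^kw+\zeta)-\frac12\|w\|^2\Big\}.
\]
We use two approximations of $\kappa_M$ from below. We write $\kappa^0_M$ when the supremum in \eqref{kM} is restricted to $\|w\|\le M$. We write $\kappa_{M,S}$ when it is restricted to a finite set $S\ni0$ of functions of mean zero. Both are nonnegative.

\subsection{Technical lemmas}

Let $\|X\|_\sg:=\inf\{a>0:\E e^{X^2/a^2}\le2\}$. We use three standard facts.
\begin{itemize}
\item[(F1)] Let $X$ be a separable process with $\|X_a-X_{a'}\|_\sg\le\varrho(a,a')$, where $\varrho$ is a pseudometric of diameter at most $\Delta$ with covering numbers $\mathcal N(\cdot)$. Put $\mathcal E(\delta):=\int_0^\delta\sqrt{\log(2\mathcal N(s))}\,ds$. Then $\E\sup_{\varrho(a,a')\le\delta}|X_a-X_{a'}|\le C\mathcal E(\delta)$. Moreover $\sup|X_a-X_{a'}|\le C(\mathcal E(\Delta)+y\Delta)$ with probability at least $1-2e^{-y^2}$. See \cite[Corollary 2.2.8]{VW} and \cite[Theorem 8.1.6]{V}.
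\item[(F2)] In the uniform norm, the set $\{I^k\varphi:\|\varphi\|_{L^2(0,T)}\le1\}$ has $\log\mathcal N(a)\le Ca^{-1/k}$ \cite{BS}. The set of $\Lambda$-Lipschitz paths on $[0,M]$ with $|\xi(0)|\le\Lambda$ has $\log\mathcal N(a)\le C\Lambda M/a$.
\item[(F3)] Let $Z$ be the almost surely finite supremum of a separable Gaussian process, not necessarily centered, whose variances are at most $\Sigma$. Then $\log\E e^{\beta(Z-\E Z)}\le\beta^2\Sigma/2$. This follows from \cite[Theorem 5.5]{BLM}.
\end{itemize}
The next four lemmas are proved in Section \ref{Tech}.

\begin{lemma}\label{ode}
Let $z,z'$ and $u,\bar u$ range over bounded sets. The trajectories are then bounded in $H^1$, and the following hold.
\begin{itemize}
\item[(i)] $\|x_{z,u}-x_{z',\bar u}\|_\infty\le C(|z-z'|^{1/2}+\|u-\bar u\|_*)$.
\item[(ii)] For every $w\in\mathcal U$, $\ \big|\frac{d^2}{d\rho^2}\tJ(z,u+\rho w)|_{\rho=0}-\|w\|^2\big|\le C\|w\|\,\|w\|_*$.
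\item[(iii)] If $u=\bar u+\eta w$, there are functions $\chi_0,\chi_1$ of $C^{1/2}$ norm at most $C\|w\|$ such that, on $[t,T]$,
\[
q(x_{z,u})=q(x_{z,\bar u})+\eta I^k\big(B(x_{z,\bar u})w+\chi_0+\chi_1u\big).
\]
\end{itemize}
\end{lemma}

By (i), changing $(z,u)$ by $O(\ep^4)$ changes $\tJ$ and $\tV$ by $O(\ep^2)$. It changes $J_\ep$ and $V_\ep$ by $O(\ep)$, and hence $\Phi_\ep$ by $o(1)$. We may therefore pass to $\ep^4$-nets.

\begin{lemma}\label{apriori}
Let $c$ be an $R$-curve and $A$ a measurable subset of its domain.
\begin{itemize}
\item[(i)] If $\|\xi\|_\infty,\|\xi'\|_\infty\le D$, then, with $C=C(R,D)$,
\begin{gather*}
\|\Phi_\ep(c+\ep\xi;A)\|_\sg\le C\sqrt{\tau|A|},\\
\|\Phi_\ep(c+\ep\xi;A)-\Phi_\ep(c+\ep\xi';A)\|_\sg\le C\sqrt{\tau|A|}\,\|\xi-\xi'\|_\infty .
\end{gather*}
\item[(ii)] Let $\Lambda,y\ge1$. With probability at least $1-4e^{-y^2/\tau}$, every $R$-curve $\gamma=c+\eta I^k\varphi$ with $\|\varphi\|\le\Lambda$ satisfies
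\[
|\Phi_\ep(\gamma;A)|\le C(R)\sqrt{|A|}\,\big(\Lambda^{1/(2k)}+y\big).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{clt}
For $R^{-1}\le|v|\le R$ the process $G_v$ exists, and
\begin{equation}\label{gauss}
\E G_v(\xi)^2\le C(R)M,\qquad \E|G_v(\xi)-G_v(\xi')|^2\le C(R)M\|\xi-\xi'\|_\infty^2 .
\end{equation}
Fix $M$ and $\cS$, and let $F(a)=a$ or $F(a)=e^{\beta a}$. Then $\E F(Z_\cS(G_v,B))$ is continuous in $(v,B)$. Uniformly over $|B|\le R$ and over $R$-curves $c$ on a block $[s_0,s_0+M\tau]$, the norms $\|Z_\cS(G^c_\ep,B)\|_\sg$ are bounded and
\[
\E F(Z_\cS(G^c_\ep,B))-\E F(Z_\cS(G_{\dot c(s_0)},B))\to0\qquad\text{as }\ep\to0 .
\]
\end{lemma}

In particular, $\kappa_M^0$ and $\kappa_{M,S}$ are continuous.

\begin{lemma}\label{loc}
The functionals $\tJ(z,\cdot)$ and $J_-(z,\cdot)$ have minimizers. The set $\cO$ is relatively open, and for $z\in\cO$ the two sets of minimizers coincide. Let $z_j\to z\in\cO$.
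\begin{itemize}
\item[(i)] If $\limsup\tJ(z_j,u_j)\le\tV(z)$, then a subsequence of $u_j$ converges in $L^2$ to an element of $\cM(z)$.
\item[(ii)] On an event of probability one, which does not depend on the sequences, the same conclusion holds if $\ep_j\to0$ and $\limsup J_{\ep_j}(z_j,u_j)\le\tV(z)$.
\end{itemize}
\end{lemma}

\subsection{An upper bound on the gain}

In this subsection we show that planning beyond one block is worth little. The term $r$ below will later absorb the nonlinearity of the dynamics.

\begin{lemma}\label{upper}
For each $R\ge1$ there is a constant $C$ with the following property. Fix $M\ge2$. Uniformly over $R$-curves $c$ on $[t,T]$ and matrix functions $B(\cdot)$ with $\|B\|_{C^{1/2}}\le R$, w.o.p.
\[
\Phi_\ep\big(c+\eta I^k(Bw+r)\big)-\frac12\|w\|^2\le\int_t^T\kappa^0_M(\dot c,B)\,ds+C\sqrt{\frac{\log M}M}
\]
for all $w$ and $r$ with $\|w\|\le R$ and $\|r\|\le M^{-2k-3}$.
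\end{lemma}

\begin{proof}
The constants $C,C_1$ do not depend on $M$, and $\ep$ is small depending on $M$. Put $\rho:=M^{-2k-2}$ and $N:=T/(M\tau)$. Let $\gamma:=c+\eta I^k(Bw+r)$, which is a $2R$-curve.

Cut $[t,T]$ into at most $N$ blocks $A_i=[s_i,s_{i+1}]$, where $s_i=t+iM\tau$, and a remainder shorter than $M\tau$. Write $v_i:=\dot c(s_i)$ and $B_i:=B(s_i)$. For $s\in[0,M]$ let
\[
w_i(s):=w(s_i+\tau s),\qquad r_i(s):=r(s_i+\tau s),\qquad \xi_i(s):=\ep^{-1}(\gamma-c)(s_i+\tau s).
\]
By \eqref{scales}, $\xi_i^{(k)}=B(s_i+\tau\,\cdot)w_i+r_i$. Also $\tau\sum\|w_i\|^2\le\|w\|^2\le R^2$ and $\tau\sum\|r_i\|^2\le\rho^2/M^2$.

\medskip\noindent\textbf{Step 1}: \emph{Bad blocks.} Call a block \emph{good} if $\|w_i\|\le M$ and $\|r_i\|\le\rho$. The other blocks and the remainder form a set $A$ with $|A|\le(R^2+1)/M+M\tau$. There are at most $2^N$ possibilities for $A$. Apply Lemma \ref{apriori}(ii) to each of them, with $y^2=T+1$. We find that w.o.p., for all $(w,r)$,
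\begin{equation}\label{bad}
|\Phi_\ep(\gamma;A)|\le CM^{-1/2}.
\end{equation}

\noindent\textbf{Step 2}: \emph{Skeletons.} Let $\bar w_i$ be the mean of $w_i$. Let $p_i$ be the polynomial obtained from
\[
\sum_{j<k}\xi_i^{(j)}(0)\frac{s^j}{j!}+B_i\bar w_i\frac{s^k}{k!}
\]
by rounding its coefficients to $\rho\mathbb Z^d$. On a good block, $(B(s_i+\tau\,\cdot)-B_i)w_i+r_i$ has norm at most $2\rho$. Hence
\[
\xi_i=p_i+B_iI^k(w_i-\bar w_i)+\zeta_i,\qquad\|\zeta_i\|_{C^1}\le C_1M^k\rho=C_1M^{-k-2}.
\]
Define $c_i:=c+\ep p_i((\cdot-s_i)/\tau)$ on $A_i$, and
\[
\cS:=\Big\{(w',\zeta):\ \int_0^Mw'=0,\ \|w'\|\le M,\ \|\zeta\|_{C^1}\le C_1M^{-k-2}\Big\}.
\]
Since $\|w_i-\bar w_i\|\le\|w_i\|$, on good blocks we have
\begin{equation}\label{good}
\Phi_\ep(\gamma;A_i)-\frac\tau2\|w_i\|^2\le\tau Z_i,\qquad Z_i:=Z_\cS(G_\ep^{c_i},B_i).
\end{equation}
The \emph{skeleton} of $(w,r)$ consists of all the polynomials $p_i$ and the set of good indices. It determines the random variables $Z_i$.

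We claim that there are at most $e^{CN\log M}$ skeletons. Let $\nu_i:=\lceil\|w_i\|+\|r_i\|\rceil$. By the Cauchy--Schwarz inequality, $\sum\nu_i\le CN\sqrt M$. So there are at most $(CM)^N$ sequences $(\nu_i)$. The coefficient of degree $k$ in $p_i$ is bounded by $C(1+\nu_i)$. For $j<k$ we have $\xi_0^{(j)}(0)=0$, while $\xi_i^{(j)}(0)=\xi_{i-1}^{(j)}(M)$ lies within $CM^k(1+\nu_{i-1})$ of $p_{i-1}^{(j)}(M)$. Given $(\nu_i)$, the number of sequences $(p_i)$ is thus at most
\[
\prod_i\big(CM^k(1+\nu_i)/\rho\big)^{d(k+1)}\le e^{CN\log M},
\]
by the inequality of arithmetic and geometric means. The set of good indices adds a factor $2^N$. This proves the claim.

\medskip\noindent\textbf{Step 3}: \emph{One good block.} The paths $B_iI^kw'+\zeta$ with $(w',\zeta)\in\cS$ are $CM^k$-Lipschitz. By \eqref{gauss}, (F1) and (F2), deleting $\zeta$ changes the expected supremum of $G_{v_i}$ by at most
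\[
C\sqrt M\int_0^{C_1M^{-k-2}}\sqrt{M^{k+1}/a}\;da\le C .
\]
Therefore $\E Z_\cS(G_{v_i},B_i)\le M\kappa_M^0(v_i,B_i)+C$.

On a good block, $c_i-c$ is a polynomial in $s-s_i$ whose coefficients are $O(\eta)$ for fixed $M$. Indeed, $(\gamma-c)^{(j)}=O(\eta)$ for $j<k$, and $\ep\tau^{-j}\le\eta$ for $j\le k$. So $c_i$ is a $2R$-curve and $\dot c_i(s_i)=v_i+o(1)$. For each fixed $\beta>0$ and all small $\ep$, Lemma \ref{clt} and (F3) give
\begin{equation}\label{mgf}
\log\E\exp\big(\beta(Z_i-M\kappa_M^0(v_i,B_i))\big)\le C\beta+C\beta^2M+1,
\end{equation}
uniformly over skeletons and good indices.

\medskip\noindent\textbf{Step 4}: \emph{Summing over blocks.} Fix a skeleton, and a deterministic curve $\gamma^*$ that has this skeleton. For good $i$, the variable $Z_i$ depends only on $W$ in a neighbourhood of $\gamma^*(A_i)/\ep$ whose radius is independent of $\ep$.

Divide the blocks into consecutive groups on each of which the $2R$-curve $\gamma^*$ satisfies \eqref{mono}, with $2R$ in place of $R$. Within a group, the neighbourhoods belonging to nonadjacent blocks are more than $1$ apart, because $\tau/\ep\to\infty$. Splitting each group by parity, we obtain $Q\le C(R)$ families of independent variables. Take $\beta:=\sqrt{\log M/M}$. H\"older's inequality and \eqref{mgf}, used with $Q\beta$, yield
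\[
\log\E\exp\Big(\beta\sum_{i\text{ good}}(Z_i-M\kappa_M^0(v_i,B_i))\Big)\le CN\log M .
\]
Now use Markov's inequality and the count in Step 2. With probability at least $1-e^{-N}$, every skeleton satisfies
\[
\tau\sum_{i\text{ good}}(Z_i-M\kappa_M^0(v_i,B_i))\le\frac{C\tau N\log M}\beta=CT\sqrt{\frac{\log M}M}.
\]
As $\kappa^0_M$ is continuous and nonnegative, $\sum_{i\text{ good}}M\tau\kappa_M^0(v_i,B_i)\le\int_t^T\kappa^0_M(\dot c,B)\,ds+o(1)$. Together with \eqref{bad} and \eqref{good}, this proves the lemma.
\end{proof}

\subsection{Construction of a steering control}

\begin{lemma}\label{lower}
Fix $R,M\ge1$, $\theta>0$ and a finite set $S\ni0$ of functions of mean zero in $L^2([0,M];\R^m)$. There is a constant $C$ such that, uniformly over $R$-regular pairs $(z,\bar u)$ with trajectory $\bar x$, w.o.p.\ there exists $w\in\mathcal U$ with $\|w\|\le C$, $\|w\|_*\le C\tau$ and
\[
\Phi_\ep(z,\bar u+\eta w)-\frac12\|w\|^2\ge\int_t^T\kappa_{M,S}\big(v(\bar x),B(\bar x)\big)ds-\theta .
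\]
\end{lemma}

\begin{proof}
Here constants may depend on $R$, $M$ and $S$. Divide $[t,T]$ into a bounded number of intervals, called \emph{stages}, on which $q(\bar x)$ satisfies \eqref{mono}. Divide each stage into blocks $[s_i,s_{i+1}]$ and a remainder shorter than $M\tau$. On each block $w$ will be $w'((\cdot-s_i)/\tau)$ for some $w'\in S$, and elsewhere it will vanish. The bounds on $\|w\|$ and $\|w\|_*$ are then automatic.

\medskip\noindent\textbf{Step 1}: \emph{The options on one block.} Fix a stage. Start it from a deterministic state $x'$ within distance $\eta$ of the value of $\bar x$ at that time. By Gronwall's inequality, all trajectories obtained from the above choices of $w$ stay within $C\eta$ of $\bar x$. Their positions are $R'$-curves for a fixed $R'$, and they satisfy $e\cdot\dot q\ge1/(4R)$.

A \emph{history} $\mathbf h$ is a list of choices from $S$ for the blocks of the stage that precede block $i$. It determines the state at time $s_i$. For $w'\in S$, let $c_{\mathbf h,w'}$ be the position curve on block $i$ when $w'$ is chosen next. Put $B_i:=B(\bar x(s_i))$.

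By Lemma \ref{ode}(i), the states for the choices $w'$ and $0$ differ by $O(\eta\tau)$ on the block. The integral of $1+|\bar u|$ over the block is $O(\sqrt\tau)$, and $B=B_i+O(\eta+\sqrt\tau)$ along both trajectories. By \eqref{reldeg}, the function
\[
(c_{\mathbf h,w'}-c_{\mathbf h,0})^{(k)}-\eta B_iw'((\cdot-s_i)/\tau)
\]
therefore has $L^1$ norm $o(\eta\tau)$. Integrating $k$ times, we get, uniformly,
\begin{equation}\label{lin}
c_{\mathbf h,w'}=c_{\mathbf h,0}+\ep\,(B_iI^kw')((\cdot-s_i)/\tau)+o(\ep).
\end{equation}
For a constant $D$ to be fixed below, define
\[
X_{\mathbf h,w'}:=\tau^{-1}\Phi_\ep\big(c_{\mathbf h,w'};[s_i+D\ep,s_{i+1}]\big)-\frac12\|w'\|^2,\qquad Y_{\mathbf h}:=\max_{w'\in S}X_{\mathbf h,w'}.
\]
Omitting the gap $[s_i,s_i+D\ep]$ changes $X_{\mathbf h,w'}$ by $O(\ep/(\tau\eta^2))=O(\eta^2)$. By Lemma \ref{apriori}(i), the error term in \eqref{lin} changes it by $o(1)$ in the norm $\|\cdot\|_\sg$. Lemma \ref{clt} now shows that $\|Y_{\mathbf h}\|_\sg\le C$ and $\E Y_{\mathbf h}=\mu_i+o(1)$, where $\mu_i:=M\kappa_{M,S}(v(\bar x(s_i)),B_i)$. Hence, for $\beta>0$,
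\begin{equation}\label{neg}
\log\E e^{-\beta(Y_{\mathbf h}-\mu_i)}\le o(1)\beta+C\beta^2 .
\end{equation}

\noindent\textbf{Step 2}: \emph{The greedy choice.} On each block in turn, choose a $w'$ that maximizes $X_{\mathbf h,w'}$, breaking ties by a fixed order. Let $\mathbf H_i$ be the resulting random history before block $i$.

Fix $\mathbf h$. The event $\{\mathbf H_i=\mathbf h\}$, and the earlier maxima on that event, are functions of the variables $X_{\mathbf h',w'}$ with $\mathbf h'$ a proper initial segment of $\mathbf h$. By \eqref{lin}, the curves involved lie within $C\ep$ of the path followed under $\mathbf h$. So these variables depend only on $W$ in the half-space
\[
\{y:e\cdot y\le e\cdot c_{\mathbf h,0}(s_i)/\ep+C\}.
\]
On the other hand, $Y_{\mathbf h}$ depends only on $W$ in $\{y:e\cdot y\ge e\cdot c_{\mathbf h,0}(s_i)/\ep+D/(4R)\}$. With $D:=4R(C+1)$ the two are independent. Summing over $\mathbf h$ and using \eqref{neg} inductively, we obtain
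\[
\log\E\exp\Big(-\beta\sum_i(Y_{\mathbf H_i}-\mu_i)\Big)\le\frac T\tau\big(o(1)\beta+C\beta^2\big).
\]
Given $\theta'>0$, take $\beta$ small. Markov's inequality gives $\tau\sum_i(Y_{\mathbf H_i}-\mu_i)\ge-\theta'$ w.o.p.

\medskip\noindent\textbf{Step 3}: \emph{Joining the stages.} A later stage may revisit a region that was already examined. However, w.o.p.\ the conclusion of Step 2 holds for all stages and all admissible $x'\in\ep^4\mathbb Z^n$ at once. At the start of a stage the true state is within $C\eta\tau$ of $\bar x$, by Lemma \ref{ode}(i). Take the nearest lattice point $x'$, and use the choices that Step 2 makes from $x'$. The gain on that stage changes by $o(1)$.

The gaps and remainders form a deterministic set of measure $o(1)$. By Lemmas \ref{ode}(iii) and \ref{apriori}(ii), w.o.p.\ they contribute $o(1)$ to the gain, whatever choices are made. Finally, $\tau\sum\mu_i$, taken over all stages, is a Riemann sum for the integral in the statement. Choosing $\theta'$ small completes the proof.
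\end{proof}

\subsection{The limiting constant}

\begin{proof}[Proof of Proposition \ref{const}]
Let $R^{-1}\le|v|\le R$ and $|B|\le R$. We apply the last two lemmas to the system $q^{(k)}=Bu$ on $[0,1]$, with $\bar u=0$ and $c(s)=sv$.

Fix $M'\ge1$, a finite set $S$ and $\theta\in(0,1)$. By Lemma \ref{lower}, w.o.p.\ there is a $w$, bounded uniformly in $\ep$, with
\[
\Phi_\ep(c+\eta I^kBw)-\tfrac12\|w\|^2\ge\kappa_{M',S}(v,B)-\theta\ge-1 .
\]
Lemma \ref{apriori}(ii), used for dyadic values of $\Lambda$, then gives $\frac12\|w\|^2\le1+C(R)(1+\|w\|)^{1/(2k)}$. Thus $\|w\|$ is bounded in terms of $R$ alone. Lemma \ref{upper} with $r=0$ now yields
\[
\kappa_{M',S}(v,B)-\theta\le\kappa^0_M(v,B)+C(R)\sqrt{\log M/M}.
\]
Put $\kappa:=\sup_{M'\ge1}\kappa_{M'}$. Taking the supremum over $S$ and $M'$ and letting $\theta\to0$, we find
\begin{equation}\label{sandwich}
\kappa_M^0\le\kappa_M\le\kappa\le\kappa_M^0+C(R)\sqrt{\log M/M}\qquad(M\ge2).
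\end{equation}
So $\kappa_M\to\kappa$ locally uniformly, and $\kappa$ is finite, nonnegative and continuous.

For \eqref{scaling}, note that $\Gamma_{av}=\Gamma_v/a$. Define $l>0$ by $l^{4k-1}=a\mu^{-4}$, and put $\hat w(s):=\mu l^kw(ls)$ on $[0,M/l]$. Then $(BI^k\hat w)(s)=(\mu BI^kw)(ls)$. As processes indexed by $w$,
\[
G_{av}(\mu BI^kw)-\tfrac12\|w\|^2\ \overset{\text{law}}{=}\ \sqrt{l/a}\,\Big(G_v(BI^k\hat w)-\tfrac12\|\hat w\|^2\Big).
\]
Hence $\kappa_M(av,\mu B)=(al)^{-1/2}\kappa_{M/l}(v,B)$, and \eqref{scaling} follows.

If $\Gamma_v(0)=0$, then $G_v=0$. If the range of $B$ lies in $\R v$, then $G_v(BI^kw)=G_v(0)$, since $\Gamma_v$ is constant along $v$. In both cases $\kappa=0$. Otherwise, choose $w$ of mean zero on $[0,1]$ such that $\xi=BI^kw$ is somewhere at distance more than $1$ from $\R v$. There $\Gamma_v(\xi)=0$. So $G_v(\xi)-G_v(0)$ has variance $2\int_0^1(\Gamma_v(0)-\Gamma_v(\xi))\,ds>0$, and
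\[
\kappa\ge\kappa_1\ge\E\big(G_v(\xi)-G_v(0)-\tfrac12\|w\|^2\big)_+>0 .
\]
Finally, $\Gamma_v(0)=0$ forces $\Gamma_v\equiv0$. The Fourier transform of $\mathcal C$ then vanishes on $v^\perp$. This transform is entire, and it is nonzero if $W\not\equiv0$. Its lowest nonzero homogeneous Taylor term vanishes on every such $v^\perp$, and a nonzero polynomial has only finitely many linear factors.
\end{proof}

By \eqref{sandwich}, continuity and a finite covering, we also have the following. For every compact set of pairs $(v,B)$ with $v\neq0$, and every $\theta>0$, there are $M$ and a finite $S$ such that
\begin{equation}\label{finite}
\kappa_{M,S}\ge\kappa-\theta\quad\text{on that set.}
\end{equation}
By Lemmas \ref{ode}(i) and \ref{loc}(i), the maximum defining $K(z)$ is attained, and $K$ is upper semicontinuous on $\cO$. We now transfer Lemma \ref{upper} to the control system.

\begin{lemma}\label{transfer}
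Fix $R\ge1$ and $\lambda,\theta>0$. Uniformly over $R$-regular pairs $(z,\bar u)$, the following hold w.o.p.
\begin{itemize}
\item[(i)] $\Phi_\ep(z,\bar u+\eta w)\le C(R)(1+\|w\|)^{1/(2k)}$ whenever $(z,\bar u+\eta w)$ is $R$-regular.
\item[(ii)] $\Phi_\ep(z,\bar u+\eta w)\le\frac\lambda2\|w\|^2+\lambda^{-1/(4k-1)}K(z,\bar u)+\theta$ whenever $\|w\|\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from Lemmas \ref{ode}(iii) and \ref{apriori}(ii), the latter used for the dyadic $\Lambda\le C/\eta$.

For (ii), let $\bar x=x_{z,\bar u}$, fix $M$, and put $\delta:=M^{-2k-3}$. The functions $\chi_0,\chi_1$ of Lemma \ref{ode}(iii) are bounded in $C^{1/2}$. By the Arzel\`a--Ascoli theorem, the possible functions $\chi_0+\chi_1\bar u$ have a $\delta/2$-net $\{\varphi_j\}$ in $L^2$. Its cardinality and the norms $\|\varphi_j\|$ are bounded independently of $(z,\bar u)$ and $\ep$. Since $\|\chi_1\eta w\|=O(\eta)$, for each $w$ there is a $j$ with
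\[
q(x_{z,\bar u+\eta w})=c_j+\eta I^k\big(\lambda^{-1/2}B(\bar x)\,\lambda^{1/2}w+r\big),\qquad c_j:=q(\bar x)+\eta I^k\varphi_j,\qquad\|r\|\le\delta .
\]
Apply Lemma \ref{upper} to each $2R$-curve $c_j$, with the matrix $\lambda^{-1/2}B(\bar x)$ and the perturbation $\lambda^{1/2}w$. The constant there depends only on $R$ and $\lambda$, so for large $M$ the error term is below $\theta/2$. Since $\dot c_j=v(\bar x)+o(1)$ and $\kappa_M^0\le\kappa$, the claim follows from \eqref{scaling}.
\end{proof}

\subsection{Convergence of the rescaled value functions}

Fix a compact set $\cD\subset\cO$. Countably many such sets suffice, since $\cO$ is relatively open.

\begin{lemma}\label{liminf}
Almost surely, $\liminf_{\ep\to0}\inf_{\cD}\big[\eta^{-2}(\tV-V_\ep)-K\big]\ge0$.
\end{lemma}

\begin{proof}
Fix $\theta>0$. For $z'$ in an $\ep^4$-net of $\cD$, let $\cM_\ep(z'):=\{u:\tJ(z',u)\le\tV(z')+\ep\}$. By Lemma \ref{loc}(i), there is an $R$ such that all these pairs $(z',u)$ are $R$-regular for small $\ep$. Choose a deterministic $\bar u\in\cM_\ep(z')$ that maximizes $K(z',\cdot)$ over this set up to $\theta$.

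We use Lemma \ref{lower}, \eqref{finite} and the Borel--Cantelli lemma. Almost surely, for small $\ep$ and every $z'$ in the net, there is a $w$ with $\|w\|\le C$, $\|w\|_*\le C\tau$ and
\[
\Phi_\ep(z',\bar u+\eta w)-\tfrac12\|w\|^2\ge K(z',\bar u)-\theta .
\]
The second derivatives of $\tJ$ are locally bounded, and $\bar u$ is optimal up to $\ep$. Comparing $\bar u$ with controls at distance $\sqrt\ep$ shows that the derivative of $\tJ(z',\cdot)$ at $\bar u$ has norm $O(\sqrt\ep)=o(\eta)$. Lemma \ref{ode}(ii) therefore gives
\[
\tJ(z',\bar u+\eta w)\le\tV(z')+\tfrac12\eta^2\|w\|^2+o(\eta^2).
\]
By \eqref{split}, $\eta^{-2}(\tV-V_\ep)(z')\ge K(z',\bar u)-\theta-o(1)$. If $z\in\cD$ and $|z-z'|\le\ep^4$, then $\cM(z)\subset\cM_\ep(z')$. Hence $K(z',\bar u)\ge K(z)-\theta-o(1)$. Passing from $z'$ to $z$ and letting $\theta\to0$ proves the lemma.
\end{proof}

\begin{lemma}\label{limsup}
Almost surely the following holds. Along a sequence $\ep\to0$, let $z_\ep\to z$ in $\cD$, and suppose $J_\ep(z_\ep,u_\ep)\le V_\ep(z_\ep)+o(\eta^2)$. Then, along a subsequence, $u_\ep\to u\in\cM(z)$ in $L^2$, and
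\[
E_\ep:=\eta^{-2}\big(\tJ(z_\ep,u_\ep)-\tV(z_\ep)\big)\to E,\qquad\Phi_\ep(z_\ep,u_\ep)\to\Phi .
\]
The limits are finite and satisfy
\begin{equation}\label{key}
\Phi\le\lambda E+\lambda^{-1/(4k-1)}K(z,u)\qquad\text{for all }\lambda>0 .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1}: \emph{Reference controls.} Let $R_0$ be a deterministic bound on $\|u\|$ for all controls with $J_\ep(z,u)\le V_\ep(z)+1$ and $z\in\cD$. Fix $\theta\in(0,\frac12]$. Let $\Pi$ be the orthogonal projection of $\mathcal U$ onto the step functions of a partition of mesh $\delta$. If $\Pi w=0$, then $\|w\|_*\le\sqrt\delta\|w\|$. By Lemma \ref{ode}(ii), we can fix $\delta$ so that on the ball $\|u\|\le R_0+1$ the second derivative of $\tJ$ in every such direction is at least $(1-\theta)\|w\|^2$.

Take an $\ep^4$-net of the finite-dimensional set $\cD\times\{a\in\Pi\mathcal U:\|a\|\le R_0\}$. For $(z',a)$ in the net, let $\bar u$ minimize $\tJ(z',\cdot)$ on the convex set $\{u':\Pi u'=a,\ \|u'\|\le R_0+1\}$. On that set,
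\begin{equation}\label{convex}
\tJ(z',u')-\tV(z')\ge\tJ(z',u')-\tJ(z',\bar u)\ge\frac{1-\theta}2\|u'-\bar u\|^2 .
\end{equation}
The pairs $(z',\bar u)$ are deterministic, and there are polynomially many of them. So almost surely, for all rational $\theta,\lambda,R$ and all small $\ep$, the conclusions of Lemma \ref{transfer} hold for those pairs that are $R$-regular. We work on this event, intersected with the events of Lemmas \ref{loc} and \ref{liminf}.

\medskip\noindent\textbf{Step 2}: \emph{Passage to the limit.} By Lemma \ref{liminf} and \eqref{split},
\begin{equation}\label{net}
0\le E_\ep\le\Phi_\ep(z_\ep,u_\ep)+o(1).
\end{equation}
In particular Lemma \ref{loc}(ii) applies. Along a subsequence, $u_\ep\to u\in\cM(z)$ and $\eta^2E_\ep\to0$.

Choose $(z',a)$ in the net within $\ep^4$ of $(z_\ep,\Pi u_\ep)$, and let $\bar u_\ep$ be its reference control. Define $w_\ep$ by $u_\ep+a-\Pi u_\ep=\bar u_\ep+\eta w_\ep$. By \eqref{convex},
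\begin{equation}\label{energy}
\frac{1-\theta}2\|w_\ep\|^2\le E_\ep+o(1),\qquad\text{while}\qquad\Phi_\ep(z_\ep,u_\ep)=\Phi_\ep(z',\bar u_\ep+\eta w_\ep)+o(1).
\end{equation}
It follows that $\bar u_\ep\to u$. The trajectory of $u$ does not stop. Hence $(z',\bar u_\ep)$ and $(z',\bar u_\ep+\eta w_\ep)$ are eventually $R$-regular for some $R$, and $K(z',\bar u_\ep)\to K(z,u)$.

Lemma \ref{transfer}(i), \eqref{net} and \eqref{energy} give $\|w_\ep\|^2\le C(1+\|w_\ep\|)^{1/(2k)}$. So $\|w_\ep\|$, $E_\ep$ and $\Phi_\ep(z_\ep,u_\ep)$ are bounded, and we may assume that the last two converge. Enlarge $R$ so that $\|w_\ep\|\le R$. Lemma \ref{transfer}(ii) and \eqref{energy} then give
\[
\Phi\le\frac\lambda{1-\theta}E+\lambda^{-1/(4k-1)}K(z,u)+\theta .
\]
This argument applies to the same subsequence for all rational $\theta$ and $\lambda$, and \eqref{key} follows.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
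In the setting of Lemma \ref{limsup}, \eqref{split} shows that $\eta^{-2}(\tV-V_\ep)(z_\ep)\to\Phi-E$. By \eqref{key} with $\lambda=1$, this limit is at most $K(z,u)\le K(z)$. Hence, almost surely,
\[
\limsup\eta^{-2}(\tV-V_\ep)(z_\ep)\le K(z)\qquad\text{whenever }z_\ep\to z\text{ in }\cD .
\]
Lemma \ref{liminf} gives $\eta^{-2}(\tV-V_\ep)\ge K-o(1)\ge-o(1)$ uniformly on $\cD$. Both theorems follow from these two bounds and compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma \ref{limsup} with $z_\ep=z$, along an arbitrary sequence. By Theorem \ref{T1}, $\Phi-E=K(z)$. Then \eqref{key} with $\lambda=1$ forces $K(z,u)=K(z)$, and the right side of \eqref{key} is minimal at $\lambda=1$. Its derivative there is $E-K(z)/(4k-1)$, which must vanish. Hence $E=K(z)/(4k-1)$ and $\Phi=4kK(z)/(4k-1)$. Every sequence has a subsequence with these properties, which proves the theorem.
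\end{proof}

\section{Proof of technical lemmas}\label{Tech}

\subsection{Perturbation of the state dynamics}

\begin{proof}[Proof of Lemma \ref{ode}]
Linear growth and Gronwall's inequality bound the trajectories uniformly, and then in $H^1\subset C^{1/2}$. For such a trajectory $x(\cdot)$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_t^s\sigma(x(s'))w(s')\,ds'\Big|\le C\|w\|_* .
\end{equation}
Now use \eqref{parts} with $w=u-\bar u$, and Gronwall's inequality with the weight $C(1+|u|+|\bar u|)$. This proves (i) for equal initial times. The $C^{1/2}$ bound handles different initial times.

Let $y_1,y_2$ be the first two derivatives of $x_{z,u+\rho w}$ at $\rho=0$. They vanish at time $t$ and satisfy
\begin{align*}
\dot y_1&=\nabla_xf(x,u)y_1+\sigma(x)w,\\
\dot y_2&=\nabla_xf(x,u)y_2+\nabla_x^2f(x,u)[y_1,y_1]+2(\nabla\sigma(x)y_1)w .
\end{align*}
By \eqref{parts}, $\|y_1\|_\infty\le C\|w\|_*$. Consequently $\|y_2\|_\infty\le C\|w\|\,\|w\|_*$. The terms of $\tJ$ that contain $g$ and $\psi$ have second derivative at most $C(\|y_1\|_\infty^2+\|y_2\|_\infty)$ in absolute value. This proves (ii).

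For (iii), write $x=x_{z,u}$ and $\bar x=x_{z,\bar u}$. The identity follows from \eqref{reldeg} with
\[
\chi_0:=\eta^{-1}\big(h_k(x)-h_k(\bar x)\big),\qquad\chi_1:=\eta^{-1}\big(B(x)-B(\bar x)\big).
\]
By (i) and \eqref{dyn}, $\eta^{-1}(x-\bar x)$ has $H^1$ norm at most $C\|w\|$. By the mean value formula, each $\chi_j$ is the product of this function with one that is bounded in $C^{1/2}$.
\end{proof}

\subsection{Approximation by white noise}

\begin{proof}[Proof of Lemma \ref{apriori}]
(i) By the triangle inequality we may assume that \eqref{mono} holds on the whole domain. Cut the domain into intervals $A^j$ of length $2R(2D+1)\ep$, the last one possibly shorter. The parts of the medium visited during nonadjacent intervals are at least $1$ apart in the direction $e$. So the contributions of the even intervals are independent, and so are those of the odd intervals. The $j$-th contribution is centered and bounded by $C_0\eta^{-2}|A\cap A^j|$. For the difference there is an extra factor $\|\xi-\xi'\|_\infty$. Since
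\[
\sum_j\eta^{-4}|A\cap A^j|^2\le C\eta^{-4}\ep|A|=C\tau|A|,
\]
Hoeffding's inequality gives both bounds.

(ii) By (i) with $D=1$, the increments of $\Phi_\ep(\cdot\,;A)$ on $R$-curves satisfy the hypothesis of (F1) with
\[
\varrho(\gamma,\gamma')=C\sqrt{\tau|A|}\,\min\{1,\|\gamma-\gamma'\|_\infty/\ep\}.
\]
By (F2), the entropy of our family at uniform distance $\ep a$ is at most $C(\eta\Lambda/(\ep a))^{1/k}=C\tau^{-1}(\Lambda/a)^{1/k}$. The entropy integral is therefore at most $C\sqrt{|A|}\Lambda^{1/(2k)}$. Apply (F1) with $y/\sqrt\tau$ in place of $y$, and use (i) for the single curve $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clt}]
Consider $R$-curves $c=c_\ep$ with $\dot c_\ep(s_0)\to v$, and matrices $B_\ep\to B$. With $\ell:=\tau/\ep$ and $y(r):=c(s_0+\ep r)/\ep$, we have
\[
G_\ep^c(\xi)=-\ell^{-1/2}\int_0^{M\ell}W\big(y(r)+\xi(r/\ell)\big)dr,
\]
and $\dot y\to v$ uniformly. For continuous $\xi,\xi'$ the covariance is
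\[
\frac1\ell\int_0^{M\ell}\!\!\int_0^{M\ell}\mathcal C\big(y(r)-y(r')+\xi(r/\ell)-\xi'(r'/\ell)\big)\,dr\,dr' .
\]
The integrand vanishes unless $|r-r'|\le C$. So the covariance converges to \eqref{cov}, and in particular $G_v$ exists. The variances in \eqref{gauss} are unchanged when the same path is added to $\xi$ and $\xi'$. Hence \eqref{gauss} follows from Lemma \ref{apriori}(i) with $D=1$.

Cut the integral as in the previous proof. Any finite linear combination of values of $G^c_\ep$ becomes a sum of $O(\ell)$ centered $1$-dependent variables of size $O(\ell^{-1/2})$, and its variance converges. Such sums are asymptotically normal \cite{Be}; the case of zero limiting variance is trivial. Thus the finite-dimensional distributions of $G_\ep^c$ converge to those of $G_v$.

The paths $B_\ep I^kw+\zeta$ with $(w,\zeta)\in\cS$ lie in a fixed bounded subset of $C^1$. On this subset, Lemma \ref{apriori}(i), (F1) and (F2) give
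\[
\big\|\sup_\xi|G_\ep^c(\xi)|\big\|_\sg\le C,\qquad \E\sup_{\|\xi-\xi'\|_\infty\le\delta}|G_\ep^c(\xi)-G_\ep^c(\xi')|\le C\sqrt\delta .
\]
The same bounds hold for $G_v$. Approximating by finite nets, we see that $Z_\cS(G_\ep^c,B_\ep)\to Z_\cS(G_v,B)$ in law. The first bound shows that means and exponential moments converge too. This holds for all sequences as above. A diagonal argument then gives continuity of the limit in $(v,B)$, and compactness gives uniformity.
\end{proof}

\subsection{Localization of nearly optimal controls}

\begin{proof}[Proof of Lemma \ref{loc}]
\textbf{Step 1}: Weak convergence in $\mathcal U$ implies convergence in $\|\cdot\|_*$. By Lemma \ref{ode}(i), it implies uniform convergence of the trajectories. So $\tJ-\frac12\|u\|^2$ is continuous along sequences $z_j\to z$, $u_j\rightharpoonup u$. The time spent at rest is upper semicontinuous along such sequences. Hence $\tJ$ and $J_-$ are lower semicontinuous. They are also coercive, so they have minimizers.

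In (i), a subsequence converges weakly to some $u\in\cM(z)$. The costs converge, hence so do the norms, and the convergence is strong.

Let $z\in\cO$. We have $J_-\le\tJ$, with equality at the minimizers of $J_-(z,\cdot)$. So the two minima agree, and so do the two sets of minimizers. Suppose $z_j\to z$ and $z_j\notin\cO$. Choose minimizers $u_j$ of $J_-(z_j,\cdot)$ whose trajectories stop. Then $J_-(z_j,u_j)\le\tV(z_j)\to\tV(z)$. A weak limit point of $u_j$ minimizes $J_-(z,\cdot)$, and its trajectory stops. This contradiction shows that $\cO$ is open.

\medskip\noindent\textbf{Step 2}: Let $\Delta:=\ep^{3/4}$. We claim that almost surely, for every $R$,
\begin{equation}\label{lln}
\sup_{|a|\le R,\ R^{-1}\le|v|\le R}\Big|\frac1\Delta\int_0^\Delta W\Big(\frac{a+sv}\ep\Big)ds\Big|\to0 .
\end{equation}
By Lemma \ref{apriori}(i), each average has $\|\cdot\|_\sg$ norm at most $C\sqrt{\ep/\Delta}=C\ep^{1/8}$. A union bound over an $\ep^2$-net of pairs $(a,v)$ and the Borel--Cantelli lemma prove \eqref{lln}.

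\medskip\noindent\textbf{Step 3}: In (ii) we may assume that $u_j\rightharpoonup u$. The velocities of the curves $c_j:=q(x_{z_j,u_j})$ are bounded in $C^{1/2}$. On an interval of length $\Delta$, the curve $c_j$ therefore stays within $C\Delta^{3/2}=o(\ep_j)$ of its initial tangent.

Fix $\delta>0$ and cut time into such intervals. By \eqref{lln}, those on which the initial speed is at least $\delta$ contribute $o(1)$ in total to $\int W(c_j/\ep_j)$. For large $j$ the others lie in $\{|v(x_{z,u})|\le2\delta\}$, and there we use $W\ge W_*$. Letting $j\to\infty$ and then $\delta\to0$, we get
\begin{equation}\label{rest}
\liminf_j\int_{t_j}^TW(c_j/\ep_j)\,ds\ge W_*\big|\{s\in[t,T]:v(x_{z,u}(s))=0\}\big| .
\end{equation}
Thus $J_-(z,u)\le\tV(z)=\min J_-(z,\cdot)$. Since $z\in\cO$, the trajectory of $u$ does not stop, so the right side of \eqref{rest} is zero. Therefore $\limsup\tJ(z_j,u_j)\le\tV(z)$, and (i) applies.
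\end{proof}

\begin{thebibliography}{99}
\bibitem{ADHT} E. Arias-Castro, D. L. Donoho, X. Huo and C. A. Tovey, Connect the dots: how many random points can a regular curve pass through?, \emph{Adv. in Appl. Probab.} 37 (2005), 571--603.
\bibitem{ACS} S. N. Armstrong, P. Cardaliaguet and P. E. Souganidis, Error estimates and convergence rates for the stochastic homogenization of Hamilton--Jacobi equations, \emph{J. Amer. Math. Soc.} 27 (2014), 479--540.
\bibitem{BT} Q. Berger and N. Torri, Entropy-controlled last-passage percolation, arXiv:1805.11989.
\bibitem{Be} K. N. Berk, A central limit theorem for $m$-dependent random variables with unbounded $m$, \emph{Ann. Probab.} 1 (1973), 352--354.
\bibitem{BS} M. Sh. Birman and M. Z. Solomjak, Piecewise polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Mat. Sb.} 73 (1967), 331--355.
\bibitem{BK} H.-H. Boltz and J. Kierfeld, Stiff directed lines in random media, arXiv:1306.4795.
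\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{DSZ} A. Davini, R. Saona and B. Ziliotto, Stochastic homogenization of HJ equations: a differential game approach, arXiv:2406.18404.
\bibitem{DDMM} N. Dirr, F. Dragoni, P. Mannucci and C. Marchi, Stochastic homogenization for functionals with anisotropic rescaling and non-coercive Hamilton--Jacobi equations, arXiv:1707.00553.
\bibitem{Ke} H. Kesten, On the speed of convergence in first-passage percolation, \emph{Ann. Appl. Probab.} 3 (1993), 296--338.
\bibitem{L} A. I. Larkin, Effect of inhomogeneities on the structure of the mixed state of superconductors, \emph{Sov. Phys. JETP} 31 (1970), 784--786.
\bibitem{MK} J. R. Mayo and A. R. Kerstein, Scaling of Huygens-front speedup in weakly random media, arXiv:physics/0702211.
\bibitem{OPW} F. Otto, M. Palmieri and C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471.
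\bibitem{RT} F. Rezakhanlou and J. E. Tarver, Homogenization for stochastic Hamilton--Jacobi equations, \emph{Arch. Ration. Mech. Anal.} 151 (2000), 277--309.
\bibitem{S} P. E. Souganidis, Stochastic homogenization of Hamilton--Jacobi equations and some applications, \emph{Asymptot. Anal.} 20 (1999), 1--11.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{VB} A. Van-Brunt, Stochastic homogenization of deterministic control problems, arXiv:1806.07563.
\bibitem{V} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
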